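\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Zcof}{\mathcal Z_{\mathrm{cof}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
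\DeclareMathOperator{\ex}{ex}

\title{On the Exact Price of Privacy for\\ Language Identification and Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which error rates differential privacy (DP) permits in agnostic language learning, collection by collection and for arbitrary sequences $(\eps_n,\delta_n)$.
Li, Han, Jiang, and Gao showed that, without a public witness bound, pure DP rules out exponential generation rates on finite collections with two almost disjoint languages. They asked for a characterization.
We give one for all collections, of any cardinality.
At fixed $\eps$, the optimal rate is arbitrarily fast, exponential, or exactly $e^{-o(n)}$, and a condition on finite \emph{anchor} sets decides whether an exponential rate is possible.
For finite collections, the condition says that the intersection of all languages is infinite. For countable collections it is complete analytic, so no Borel criterion can replace it.
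For identification, we classify all countable collections in which every distribution has an optimal language.
One of the classes has an exponential rate without privacy and loses it under pure DP.
The main argument turns a fast private generator into anchor sets by replacing the tail of a distribution again and again.

\smallskip\noindent\textbf{Keywords:} differential privacy, language generation, language identification, universal rates, tell-tale sets
\end{abstract}

\section{Introduction}\label{sec:intro}

A differentially private learner~\citep{dmns06} cannot react sharply to a few examples.
This restriction is harmless for some learning problems and costly for others.
A hard example shows that a cost exists, but it does not tell us whether a given problem has to pay it.
This paper answers the second question for language learning.

The two tasks go back to \citet{gold67}, who studied identification, and to \citet{km24}, who studied generation.
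\citet{kmv25} obtained rates for i.i.d.\ data supported on a language of the collection, and \citet{hp26} treated the agnostic case.
There, a learner knows a collection $\cC$ of languages and sees $n$ draws from an unknown distribution $D$.
\begin{itemize}
\item \textbf{Identification} asks for a language of $\cC$ with nearly the largest $D$-mass.
\item \textbf{Generation} asks for an unseen string in the support of $D$.
\end{itemize}

\citet{lhjg26a} added privacy to this model.
At fixed $\eps$, their pure-DP algorithms reach every rate $e^{-o(n)}$ for both tasks.
Their generator is exponential if a bound on a certain witness index is public.
Their central lower bound (Theorem~4.7 and Corollary~4.9 there) concerns finite collections with two infinite languages of finite intersection.
On these, without a public bound, an exponential rate is possible exactly when $\log(1/\delta_n)=o(n)$.
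They leave open which collections behave in this way. For identification, they leave open the gap between $e^{-o(n)}$ and $e^{-O(n)}$ and the effect of a small $\eps$.
All three problems are cases of one question:
\begin{center}
\emph{Given a collection and a sequence of privacy parameters, which rates are achievable?}
\end{center}

\subsection{Main results}

The privacy parameters enter the answer through two conditions. Put
\begin{equation}\label{eq:tau}
\tau_n=\frac1{\eps_n}\log\Bigl(1+\frac{e^{\eps_n}-1}{\delta_n}\Bigr)\in[1,\infty],
\qquad H_\eta=\{n:\tau_n\ge\eta n\}.
\end{equation}
Group privacy becomes vacuous at Hamming distance $\tau_n$, so $H_\eta$ is the set of sample sizes at which it still constrains an $\eta$-fraction of the data.
For a target rate $e^{-\Omega(r(n))}$, the conditions are:
\begin{itemize}[leftmargin=3.2em]
\item[(P1)] for every $\eta>0$, the ratio $r(n)/(\eps_nn)$ is bounded on $H_\eta$;
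\item[(P2)] for every $\eta>0$ with $H_\eta$ infinite, this ratio tends to $0$ along $H_\eta$.
\end{itemize}
Under pure DP they read $r=O(\eps_nn)$ and $r=o(\eps_nn)$. Both hold automatically if $\tau_n=o(n)$.
Table~\ref{tab:main} gives the classification.

\begin{table}[t]
\centering\small
\caption{Necessary and sufficient conditions for the rate $e^{-\Omega(r(n))}$.
The identification rows cover countable collections in which every distribution has an optimal language and no language contains all others.
The generation rows cover all collections, with or without a public witness bound.}
\label{tab:main}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
 & Non-private & Pure $\eps_n$-DP & $(\eps_n,\delta_n)$-DP\\
\midrule
\multicolumn{4}{@{}l}{\emph{Identification (Theorem~\ref{thm:id})}}\\
set-stable & $r=O(n)$ & $r=O(\min\{1,\eps_n\}n)$ & $r=O(n)$, (P1)\\
string-stable only & $r=O(n)$ & $r=O(n)$, $r=o(\eps_nn)$ & $r=O(n)$, (P2)\\
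not string-stable & $r=o(n)$ & $r=o(\min\{1,\eps_n\}n)$ & $r=o(n)$, (P2)\\
\midrule
\multicolumn{4}{@{}l}{\emph{Generation (Theorem~\ref{thm:gen})}}\\
centered & every $r$ & every $r$ & every $r$\\
anchored, not centered & $r=O(n)$ & $r=O(\min\{1,\eps_n\}n)$ & $r=O(n)$, (P1)\\
not anchored & $r=O(n)$ & $r=O(n)$, $r=o(\eps_nn)$ & $r=O(n)$, (P2)\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Three general lemmas (Section~\ref{sec:setup}).}
One selection mechanism handles all $(\eps,\delta)$. It needs a linear margin under (P1) and a sublinear margin under (P2). A transfer lemma applies exactly when these conditions fail.
\item \textbf{Identification (Section~\ref{sec:id}).}
Two stability properties decide whether an exponential rate is possible, one without privacy and one under pure DP.
They differ, so privacy has a price for identification at the exponential scale.
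A rate is achievable on \emph{all} countable collections exactly when $r=o(n)$ and (P2) holds.
\item \textbf{Generation (Section~\ref{sec:gen}).}
Our main result, Theorem~\ref{thm:gen}, classifies every collection. It also decides which countable collections have exponential private rates in the realizable model.
Almost disjoint pairs turn out to be neither necessary nor sufficient for hardness (Example~\ref{ex:gen}), and no Borel criterion exists (Theorem~\ref{thm:analytic}).
\item \textbf{Lower bounds (Section~\ref{sec:lb}).}
We prove that each condition in Table~\ref{tab:main} is necessary on every collection of its row.
\end{itemize}

\paragraph{What is borrowed and what is new.}
The model and its assumptions are those of \citet{hp26} and \citet{lhjg26a}.
From the latter we take selection with a margin, the output of a random string from a long prefix, and the idea of replacing the tail of a distribution by another language.
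Our transfer lemma is a variant of their resampling inequality, proved by a standard coupling~\citep{asz21}.
Our mechanism truncates the exponential mechanism~\citep{mt07}. Spending $\delta$ to remove a tail of bad outcomes is a known device~\citep{gdgk20,kmv22}.
The new parts are the anchor and stability conditions, the extraction of anchors from a generator, the threshold-free score that exploits them, and the resulting classifications.

\paragraph{Why pairs are not enough.}
Here is the intuition.
If a pure-DP generator has exponentially small error at $D$, its outputs stay in $\supp D$ under every distribution close to $D$.
Move a small tail of $D$ to a second language. The outputs now have to lie in both supports.
The generator is exponential at the new distribution too, so we may move a still smaller tail to a third language, and so on.
The constraints accumulate. The only protection of the generator is that each step keeps finitely many strings in all later supports.
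These strings are the anchors.

\subsection{Related work}

\paragraph{Finite witnesses.}
Anchors descend from the tell-tales of \citet{angluin80}, and their extraction resembles a locking-sequence argument~\citep{bb75}.
The closest condition is that of \citet{lhjg26b}, which characterizes non-private generation in the limit.
It asks for an infinite intersection whenever languages contain \emph{each other's} witnesses, and every countable collection satisfies it.
We ask for an infinite intersection as soon as \emph{later} sets contain the anchors of \emph{earlier} ones. This can fail for countable collections.

\paragraph{Private generation.}
\citet{mvyz26} show that pure DP allows generation in the limit from every countable collection, and they remark informally that almost exponential statistical rates follow.
Corollary~\ref{cor:gen} says exactly when the word ``almost'' can be dropped.
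\citet{wy26} characterize uniform, almost sure generation under approximate DP. Their sample size may not depend on the target, while our rates are universal in the sense of \citet{bhmvy21}.

\paragraph{Agnostic universal rates.}
\citet{hm26} show that, in non-private binary classification, only finite classes have exponential agnostic rates.
Encoding classifiers by their graphs therefore already gives collections without an exponential identification rate.
For general languages the boundary is different, since many infinite collections are exponential, and it moves under privacy.
Our set-stability is close in spirit to the finite elasticity of \citet{wright89}.

\section{Setup and three general lemmas}\label{sec:setup}

\paragraph{Notation.}
The universe $\cU=\{u_1,u_2,\dots\}$ is countably infinite, and $\cU_\ell=\{u_1,\dots,u_\ell\}$.
A collection $\cC$ is a nonempty family of subsets of $\cU$, called languages.
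For $S\in\cU^n$ and $A\subseteq\cU$, let $N_S(A)$ be the number of entries of $S$ in $A$.
We write $\Pr_D$ for probability over $S\sim D^n$ and the coins of an algorithm, and $\TV$ for total variation distance.
Appendix~\ref{app:tools} states the standard facts that we cite.

\paragraph{The two tasks.}
The excess risk of $L\in\cC$ is $\ex_D(L)=\sup_{L'\in\cC}D(L')-D(L)$.
An identifier $\cA$ outputs a language of $\cC$, and its error is $\mathbb E[\ex_D(\cA(S))]$.
A generator outputs a string, and its error is $\Pr_D[\cA(S)\notin\supp(D)\setminus S]$.
Sections~\ref{sec:id} and~\ref{sec:gen} specify the \emph{admissible} distributions for each task.

\paragraph{Privacy and rates.}
Two samples are neighbors if they differ in one entry.
An algorithm is $(\eps,\delta)$-DP if $\Pr[\cA(S')\in\cF]\le e^\eps\Pr[\cA(S)\in\cF]+\delta$ for all neighbors $S,S'\in\cU^n$ and all output sets $\cF$.
Fix arbitrary sequences $\eps_n\in(0,\infty)$ and $\delta_n\in[0,1]$.
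An algorithm is \emph{private} if it is $(\eps_n,\delta_n)$-DP at every sample size $n$.
Pure DP is the case $\delta_n=0$, where $\tau_n=\infty$. The non-private problem is the case $\delta_n=1$, where $\tau_n=1$.

\begin{definition}[Achievable exponent]
An \emph{exponent} is a function $r:\N\to[1,\infty)$ with $r(n)\to\infty$.
It is \emph{achievable} if there is a private algorithm such that, for each admissible $D$, the error is at most $e^{-cr(n)}$ for some $c=c(D)>0$ and all large $n$.
\end{definition}

\paragraph{Deficits and one mechanism.}
Let $\cR$ be a nonempty set of at most $M$ candidates.
A \emph{deficit} is a map $d:\cU^n\times\cR\to[0,\infty)$ such that $\min_jd(S,j)=0$ for every $S$, and $|d(S,j)-d(S',j)|\le2$ for all neighbors.
The \emph{truncated mechanism} selects $j$ with probability proportional to
\[
\omega_S(j)=\bigl(e^{-\eps d(S,j)/4}-\kappa\bigr)_+,\qquad \kappa=\frac{\delta}{\delta+M(e^\eps-1)},
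\]
where $x_+=\max\{x,0\}$.

\begin{lemma}[Truncated selection]\label{lem:select}
The truncated mechanism is $(\eps,\delta)$-DP.
On every sample, it selects a candidate of deficit at least $\Gamma$ with probability at most $Me^{-\eps\Gamma/4}$.
This probability is $0$ if $\Gamma\ge4\min\{M\tau,\tau+M/\eps\}$, with $\tau$ as in~\eqref{eq:tau}.
\end{lemma}

\begin{lemma}[From margins to rates]\label{lem:rates}
Let $r$ be an exponent. In each case below there are integers $M_n\to\infty$ with $1\le M_n\le r(n)+1$ such that the truncated mechanism with parameters $(\eps_n,\delta_n,M_n)$ has the stated property, uniformly over deficits and samples.
\begin{enumerate}
\item If (P1) holds, then for every fixed $m>0$ the selected deficit is at least $mn$ with probability at most $e^{-\Omega(r(n))}$.
\item If (P2) holds, then there are numbers $0<g_n=o(n)$ such that the selected deficit is at least $g_n$ with probability at most $e^{-\Omega(r(n))}$.
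\end{enumerate}
\end{lemma}

Both lemmas are short computations, given in Appendix~\ref{app:general}.
The third lemma drives the lower bounds.

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that (P2) fails. Then there are $\eta\in(0,1]$, an infinite set $H\subseteq\N$, and radii $t_c\in(0,1]$ for $c>0$ with the following property.
If $\cA$ is private, $\Pr_D[\cA\in\cF]=O(e^{-cr(n)})$, and $\TV(D,Q)\le t$ with $0<t\le t_c$, then
\[
\limsup_{n\in H}\Pr_Q[\cA\in\cF]\le t/\eta .
\]
If (P1) fails, we can take $t_c=1$ for every $c$.
\end{lemma}

\begin{proof}
Let $S,S'$ differ in $k$ entries. Group privacy gives
\begin{equation}\label{eq:group}
\Pr[\cA(S')\in\cF]\le e^{k\eps_n}\Pr[\cA(S)\in\cF]+k/\tau_n .
\end{equation}
Indeed, for $\delta_n>0$ its additive term equals $(e^{k\eps_n}-1)/(e^{\tau_n\eps_n}-1)$, which is at most $k/\tau_n$ for $k\le\tau_n$ by convexity. For $k>\tau_n$, the bound~\eqref{eq:group} is trivial.

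Couple $S\sim D^n$ and $S'\sim Q^n$ so that their entries differ independently, each with probability at most $t$.
By the Chernoff bound, $k\le2tn$ except with probability $e^{-tn/3}$. Also $\mathbb E[k]\le tn$. Averaging~\eqref{eq:group} gives
\begin{equation}\label{eq:couple}
\Pr_Q[\cA\in\cF]\le e^{2t\eps_nn}\Pr_D[\cA\in\cF]+tn/\tau_n+e^{-tn/3}.
\end{equation}
Since (P2) fails, there are $\eta\in(0,1]$, $b>0$, and an infinite $H\subseteq H_\eta$ on which $r(n)\ge b\eps_nn$.
Put $t_c=\min\{1,bc/4\}$. Along $H$, the first term of~\eqref{eq:couple} is $O(e^{-cr(n)/2})$, the second is at most $t/\eta$, and the third tends to $0$.
If (P1) fails, choose $H\subseteq H_\eta$ so that $\eps_nn=o(r(n))$ along $H$. The first term then tends to $0$ for every $t\le1$.
\end{proof}

\section{Private language identification}\label{sec:id}

Here $\cC=\{L_1,L_2,\dots\}$ is finite or countable.
As in \citet{hp26}, a distribution is admissible if it has an \emph{optimal} language, one of excess risk $0$.
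We call $\cC$ \emph{attaining} if every distribution is admissible.
A set of strings is \emph{covered} if some language contains it.

\begin{lemma}[Attaining collections]\label{lem:attain}
\begin{enumerate}
\item The collection $\cC$ is attaining if and only if every set whose finite subsets are all covered is itself covered.
\item Let $\cC$ be attaining. Then every language lies in an inclusion-maximal language. Every sequence of languages with $\ex_D\to0$ has a subsequence that converges pointwise to a covered set $A$ with $D(A)=\max_LD(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a diagonal argument, a sequence with $\ex_D\to0$ has a subsequence with a pointwise limit $A$.
The finite subsets of $A$ are covered, and $D(A)=\sup_LD(L)$ by dominated convergence.
Under the condition in (a), some language contains $A$, and that language is optimal.
Conversely, let $\cC$ be attaining, and let all finite subsets of $A\ne\varnothing$ be covered.
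A distribution with support $A$ has $\sup_LD(L)=1$, so its optimal language contains $A$.
This proves (a) and the second claim of (b).
By (a), the union of a family of languages that is totally ordered by inclusion is covered. Zorn's lemma gives the first claim.
\end{proof}

\begin{definition}[Stability]
A collection is \emph{set-stable} if every covered set $A$ has a finite subset $T$ such that, for all finite $F\subseteq\cU$,
\[
T\cup F\text{ is covered}\quad\Longrightarrow\quad A\cup F\text{ is covered}.
\]
It is \emph{string-stable} if the same holds with $F$ restricted to single strings.
\end{definition}

If one language contains all others, then returning it has error $0$. We call such a collection \emph{trivial}.

\begin{theorem}[Identification rates]\label{thm:id}
Let $r$ be an exponent.
\begin{enumerate}
\item On every countable collection, $r$ is achievable if $r=o(n)$ and (P2) holds.
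\end{enumerate}
Now let $\cC$ be countable, attaining, and nontrivial.
\begin{enumerate}[start=2]
\item If $\cC$ is set-stable, $r$ is achievable if and only if $r=O(n)$ and (P1) holds.
\item If $\cC$ is string-stable but not set-stable, $r$ is achievable if and only if $r=O(n)$ and (P2) holds.
\item If $\cC$ is not string-stable, $r$ is achievable if and only if $r=o(n)$ and (P2) holds.
\end{enumerate}
\end{theorem}

Necessity is Proposition~\ref{prop:id-lb}. For sufficiency, we first describe the nearly optimal languages.

\begin{lemma}[Nearly optimal languages]\label{lem:gap}
Let $\cC$ be attaining, and fix $D$.
\begin{enumerate}
\item If $\cC$ is set-stable, there is $\rho>0$ such that no maximal language has excess risk in $(0,\rho)$.
\item If $\cC$ is string-stable, there is $\rho>0$ such that, whenever $\ex_D(L_i)\in(0,\rho)$, some $j<i$ satisfies $L_i\cap\supp D\subseteq L_j$.
\end{enumerate}
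\end{lemma}

\begin{proof}
Suppose that the claim fails, and take counterexamples $L_{i_k}$ with excess risk in $(0,1/k)$. Then $i_k\to\infty$.
By Lemma~\ref{lem:attain}, we may assume that they converge to a covered set $A$ with $D(A)=\max_LD(L)$.
Let $T\subseteq A$ be given by stability. For large $k$, we have $T\subseteq L_{i_k}$.

(a) For every finite $F\subseteq L_{i_k}$, the set $T\cup F$ is covered, and hence so is $A\cup F$.
Lemma~\ref{lem:attain}(a) shows that $A\cup L_{i_k}$ is covered. By maximality $A\subseteq L_{i_k}$, so $L_{i_k}$ is optimal, a contradiction.

(b) Let $y\in L_{i_k}\cap\supp D$. Then $A\cup\{y\}$ is covered, so $D(A\cup\{y\})\le D(A)$, and $y\in A$.
Fix $j$ with $A\subseteq L_j$. For large $k$, we get $j<i_k$ and $L_{i_k}\cap\supp D\subseteq L_j$, a contradiction.
\end{proof}

\paragraph{The algorithm.}
We use empirical risk minimization with an index penalty $\lambda\ge0$.
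The candidates are the first $M_n$ languages, or all of them if there are fewer. Run the truncated mechanism with
\[
q(S,i)=N_S(L_i)-\lambda i,\qquad d(S,i)=\max_jq(S,j)-q(S,i).
\]
One entry changes each $q(S,i)$ by at most $1$, so $d$ is a deficit and the algorithm is private.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:id}]
Let $i^\star$ be the first optimal index. It is a candidate for large $n$.
Let $\mathcal E(s)$ be the event that $|N_S(L_i)-nD(L_i)|\le s$ for all candidates.
By Hoeffding's inequality, it fails with probability at most $2M_ne^{-2s^2/n}$.
In each case below, $s^2/n=\Omega(r)$, so this probability is $e^{-\Omega(r)}$.
The error is at most the probability of a non-optimal output. It thus suffices to show that, on $\mathcal E(s)$ and for large $n$, each non-optimal candidate has the deficit required by Lemma~\ref{lem:rates}.

(a) Use Lemma~\ref{lem:rates}(b), with $\lambda=2\max\{g_n,\sqrt{nr(n)}\}=o(n)$ and $s=\lambda/4$.
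An index $i>i^\star$ has deficit at least $\lambda-2s\ge g_n$.
Each of the finitely many $i<i^\star$ has deficit at least $n\ex_D(L_i)-2s-\lambda i^\star\ge g_n$.
This also proves sufficiency in (d).

(b) Keep only the maximal languages, which does not change the optimal mass.
Use Lemma~\ref{lem:rates}(a), with $\lambda=0$ and $s=\rho n/4$.
By Lemma~\ref{lem:gap}(a), a non-optimal candidate has deficit at least $\rho n/2$.

(c) Use Lemma~\ref{lem:rates}(b), with $\lambda=g_n$ and $s=\rho n/4$.
A candidate of excess risk at least $\rho$ has deficit at least $\rho n/2-g_ni^\star\ge g_n$.
For any other non-optimal candidate $i$, Lemma~\ref{lem:gap}(b) gives $j<i$ with $N_S(L_i)\le N_S(L_j)$ almost surely. So $d(S,i)\ge g_n$.
\end{proof}

\begin{example}[All three classes occur]\label{ex:id}
Let $x_i,y_i,z_i$ for $i\in\N$ be distinct strings, and let $X=\{x_1,x_2,\dots\}$. The following collections are attaining.
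\begin{enumerate}
\item Any collection of pairwise disjoint languages. It is set-stable.
\item The languages $X\cup\{y_i\}$, $X\cup\{z_i\}$, and $(X\setminus\{x_i\})\cup\{y_i,z_i\}$ for $i\in\N$. This collection is string-stable but not set-stable.
\item The languages $X$ and $(X\setminus\{x_i\})\cup\{y_i\}$ for $i\in\N$. This collection is not string-stable.
\end{enumerate}
Suppose that a string of $A$ lies in only finitely many languages. Then some finite $T\subseteq A$ lies in exactly the languages that contain $A$. So $A$ violates neither stability nor the condition of Lemma~\ref{lem:attain}(a).
This leaves only $A=\varnothing$ in (a), and the covered sets $A\subseteq X$ in (b) and (c).
In (b), such a set stays covered when any one covered string is added.
For the negative claims, take $A=X$, a finite $T\subseteq X$, and an index $i$ with $x_i\notin T$. Use $F=\{y_i,z_i\}$ in (b) and $F=\{y_i\}$ in (c).
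\end{example}

Collection (b) has an exponential rate at every distribution without privacy, and no pure-DP identifier with fixed $\eps$ matches this.
Collection (c) shows that Theorem~\ref{thm:id}(a) is the exact worst case over countable collections.
Under pure DP, the threshold for a given $r=o(n)$ is therefore $\eps_nn/r(n)\to\infty$.
(Sufficiency in this special case can also be read off Theorem~3.4 of \citet{lhjg26a} with a slowly growing horizon.)

\section{Private language generation}\label{sec:gen}

Now all languages are infinite, and $\cC$ may be uncountable.
\citet{hp26} and \citet{lhjg26a} work under the \emph{witness assumption}: some language lies in $\supp D$, and for some $w\in\N$, every language not contained in $\supp D$ meets $\cU_w\setminus\supp D$.
A \emph{public bound} is a known $W$ such that this holds with $w=W$.
One definition covers both settings and the realizable one.

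\begin{definition}[Envelopes and cores]\label{def:env}
An \emph{envelope family} is a list $\cZ=(Z_i)_{i\in I}$ of subsets of $\cU$, each containing a language, where $I=\N$ or $I=\{1,\dots,k\}$.
The \emph{core} of $Z_i$ is the infinite set
\[
V_i=\bigcup\{L\in\cC:L\subseteq Z_i\}.
\]
A distribution is admissible if $V_i\subseteq\supp D\subseteq Z_i$ for some $i$.
The family is \emph{overlapping} if any finitely many envelopes have a common string.
\end{definition}

\paragraph{Three envelope families.}
Let $\Zcof$ list the cofinite sets that contain a language, and let $\cZ_W$ list those whose complement lies in $\cU_W$. Both families are overlapping.

The admissible distributions of $\cZ_W$ are exactly those that satisfy the witness assumption with $w=W$.
To see this, let $D$ satisfy the assumption, and put $Z=\cU\setminus(\cU_W\setminus\supp D)$. A language lies in $Z$ if and only if it lies in $\supp D$, so $D$ is admissible.
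Conversely, let $V_i\subseteq\supp D\subseteq Z_i$. Then $\supp D$ contains a language. A language not contained in $\supp D$ is not contained in $Z_i$, so it meets $\cU\setminus Z_i\subseteq\cU_W\setminus\supp D$.

Taking the union over $W$, we see that $\Zcof$ describes generation without a public bound.
Finally, for countable $\cC$, the family $\cZ=\cC$ has $V_i=Z_i$ and describes the realizable model $\supp D\in\cC$.

\begin{definition}[Anchors]\label{def:anchor}
Given nonempty finite sets $T_i\subseteq V_i$, a finite sequence $(i_1,\dots,i_k)$ is a \emph{chain} if
\[
T_{i_a}\subseteq Z_{i_b}\qquad\text{for all }a<b.
\]
The sets $T_i$ are \emph{anchors} if $V_{i_1}\cap\dots\cap V_{i_k}$ is infinite for every chain.
The family $\cZ$ is \emph{anchored} if anchors exist.
It is \emph{centered} if any finitely many cores have an infinite intersection.
\end{definition}

A centered family is anchored, and neither property depends on the order of the list.

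\begin{theorem}[Generation rates]\label{thm:gen}
Let $\cC$ be any collection of infinite languages, let $\cZ$ be an envelope family, and let $r$ be an exponent.
\begin{enumerate}
\item If $\cZ$ is centered, $r$ is achieved by a generator that ignores the data.
\item If $\cZ$ is anchored but not centered, $r$ is achievable if $r=O(n)$ and (P1) holds. For overlapping families, which include $\Zcof$ and $\cZ_W$, these conditions are also necessary.
\item If $\cZ$ is not anchored, $r$ is achievable if and only if $r=O(n)$ and (P2) holds.
\end{enumerate}
\end{theorem}

We prove sufficiency here and necessity in Section~\ref{sec:lb}.
Both directions use the next lemma. It adapts the critical languages of \citet{km24}, in the form given by \citet[Corollary~5.1]{lhjg26b}.

\begin{lemma}[Separators]\label{lem:sep}
There are nonempty finite sets $T_i^0\subseteq V_i$ such that $j\le i$ and $T_i^0\subseteq Z_j$ imply $V_i\subseteq V_j$.
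\end{lemma}

\begin{proof}
Take one string of $V_i$, and add a string of $V_i\setminus Z_j$ for each $j\le i$ for which there is one.
Then $T_i^0\subseteq Z_j$ forces $V_i\subseteq Z_j$. Since $V_i$ is a union of languages, $V_i\subseteq V_j$.
\end{proof}

\paragraph{The algorithm.}
Let $I_n=\{i\in I:i\le\log_2M_n\}$.
The candidates are the sets $J\subseteq I_n$ for which $V_J=\bigcap_{j\in J}V_j$ is infinite, with $V_\varnothing=\cU$. There are at most $M_n$ of them.
Given nonempty finite sets $T_i\subseteq V_i$, put
\[
a_i(S)=\min_{x\in T_i}N_S(\{x\}),\qquad b_i(S)=N_S(\cU\setminus Z_i).
\]
We use one of two scores:
\begin{itemize}
\item the \emph{anchor score} $\gamma_i=a_i-b_i$, where the $T_i$ are anchors;
\item the \emph{threshold score} $\gamma_i=\min\{a_i-g_n,\ g_n-b_i\}$, where $T_i=T_i^0$.
\end{itemize}
A candidate is charged for the best index that it leaves out:
\[
d(S,J)=\max_{i\in I_n\setminus J}\gamma_i(S)_+ ,
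\]
with an empty maximum equal to $0$.
The generator selects $J$ by the truncated mechanism. It then returns a uniformly random string among the first $2^n$ strings of $V_J$.

\begin{lemma}[Positive scores are compatible]\label{lem:compatible}
For both scores, $d$ is a deficit.
\end{lemma}

\begin{proof}
One entry changes $a_i$ and $b_i$ by at most $1$ each, so it changes $d$ by at most $2$.
Fix any $S\in\cU^n$, and let $J=\{i\in I_n:\gamma_i(S)>0\}$. It suffices to show that $J$ is a candidate, since then $d(S,J)=0$. We may assume $J\ne\varnothing$.
A string outside $Z_j$ occurs at most $b_j$ times, so
\begin{equation}\label{eq:counts}
a_i>b_j\quad\Longrightarrow\quad T_i\subseteq Z_j .
\end{equation}
For the anchor score, sort $J$ by decreasing $a_i$. If $i$ precedes $j$, then $a_i\ge a_j>b_j$. By~\eqref{eq:counts}, the sorted list is a chain, so $V_J$ is infinite.
For the threshold score, let $i=\max J$. Every $j\in J$ has $a_i>g_n>b_j$. By~\eqref{eq:counts} and Lemma~\ref{lem:sep}, $V_J=V_i$, which is infinite.
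\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:gen}]
(a) Return a uniformly random string among the first $\lceil ne^{r(n)}\rceil$ strings of $\bigcap_{i\in I,\,i\le n}V_i$.
For admissible $D$ and large $n$, this set lies in $\supp D$. The output is in $S$ with probability at most $e^{-r(n)}$.

(b), (c) Use the anchor score with Lemma~\ref{lem:rates}(a) for (b), and the threshold score with Lemma~\ref{lem:rates}(b) for (c).
The generator is private by Lemmas~\ref{lem:select} and~\ref{lem:compatible} and post-processing.
Let $V_i\subseteq\supp D\subseteq Z_i$ and $p=\min_{x\in T_i}D(x)>0$.
Almost surely $b_i=0$. By the Chernoff bound, $a_i\ge np/2$ except with probability $|T_i|e^{-np/8}$.
On this event the anchor score of $i$ is at least $np/2$, and for large $n$ its threshold score equals $g_n$.
For large $n$ we also have $i\in I_n$, so each candidate that omits $i$ has deficit at least $\gamma_i$.
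By Lemma~\ref{lem:rates}, the selected $J$ contains $i$ except with probability $e^{-\Omega(r)}$.
In that case $V_J\subseteq\supp D$. The error is thus at most
\[
|T_i|e^{-np/8}+e^{-\Omega(r(n))}+n2^{-n},
\]
which is $e^{-\Omega(r(n))}$ because $r=O(n)$.
\end{proof}

\begin{corollary}[Which collections need a public bound]\label{cor:gen}
Fix $\eps\in(0,\infty)$.
\begin{enumerate}
\item Pure $\eps$-DP allows an exponential rate if and only if $\cZ$ is anchored. If $\cZ$ is not anchored, $(\eps,\delta_n)$-DP allows one if and only if $\log(1/\delta_n)=o(n)$.
\item The family $\cZ_W$ is always anchored. So a collection needs a public bound for an exponential pure-DP rate exactly when $\Zcof$ is not anchored.
\item Let $\cC$ be finite. If $\bigcap\cC$ is infinite, then $\Zcof$ is centered. Otherwise it is not anchored.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Theorem~\ref{thm:gen} with $r(n)=n$. Condition (P1) holds. Condition (P2) says that every $H_\eta$ is finite, that is, $\tau_n=o(n)$. At fixed $\eps$, this means $\log(1/\delta_n)=o(n)$.

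(b) Choose $T_i\supseteq V_i\cap\cU_W$. In a chain, the first core then lies in all envelopes, and hence in all cores.

(c) Every core contains $\bigcap\cC$, which gives the first claim.
For the second, let $\cC=\{L_1,\dots,L_k\}$, and let any finite sets $T_i$ be given.
For $a=1,\dots,k$, put $K_a=L_a\cup\bigcup_{b<a}T_{i_b}$. From each language not contained in $K_a$, pick a string outside $K_a$, and let $Z_{i_a}$ be the complement of the picked strings.
Then $V_{i_a}\subseteq K_a\subseteq Z_{i_a}$. So $(i_1,\dots,i_k)$ is a chain, and the intersection of its cores lies in the finite set $(\bigcap\cC)\cup\bigcup_aT_{i_a}$.
\end{proof}

\begin{example}[Pairs do not decide]\label{ex:gen}
(a) Split $\cU$ into $k\ge3$ infinite blocks, and let $\cC$ consist of their complements.
Any $k-1$ languages have an infinite intersection. Still, $\cC$ needs a public bound by Corollary~\ref{cor:gen}(c).

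(b) Let $X,Y$ be disjoint infinite sets, with $x_0\in X$ and $y_0\in Y$.
Let $\cC$ consist of the cofinite subsets of $X$ that contain $x_0$ and the cofinite subsets of $Y$ that contain $y_0$.
The core of a cofinite set $Z$ consists of $X\cap Z$ if $x_0\in Z$, together with $Y\cap Z$ if $y_0\in Z$.
Take $T_i=Z_i\cap\{x_0,y_0\}$. All envelopes of a chain then contain $x_0$, or all contain $y_0$, so these sets are anchors.
Both $X$ and $Y$ are cores, so $\Zcof$ is not centered.
This collection contains two disjoint languages, and its optimal pure-DP rate is exponential with no public bound.
\end{example}

Corollary~\ref{cor:gen}(c) might suggest that the search for anchors can always be replaced by an explicit test. It cannot.

\begin{theorem}[No Borel criterion]\label{thm:analytic}
View a sequence of infinite languages as a point of $(2^{\cU})^{\N}$.
The set of sequences for which $\Zcof$ is anchored is complete analytic. In particular, it is not Borel.
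\end{theorem}

So no criterion that quantifies only over strings, indices, and finite sets of them, as Angluin's condition does, can describe the collections that need a public bound.
The proof encodes an infinite branch of a tree in the anchors. It is in Appendix~\ref{app:analytic}.

\section{Lower bounds}\label{sec:lb}

For identification, each failure of stability supplies the hard distributions directly.
For generation, we argue in the opposite direction and build anchors from a generator.

\subsection{Identification}

We use one observation throughout. If every language of $\cF$ has excess risk at least $\rho>0$, then $\Pr_D[\cA\in\cF]$ is at most the error divided by $\rho$.

\begin{proposition}\label{prop:id-lb}
Let $\cC$ be countable, attaining, and nontrivial, and let a private identifier $\cA$ achieve $r$.
\begin{enumerate}
\item Then $r=O(n)$ and (P1) holds.
\item If $\cC$ is not set-stable, then (P2) holds.
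\item If $\cC$ is not string-stable, then $r=o(n)$.
\end{enumerate}
\end{proposition}

Set-stability implies string-stability, so this completes the proof of Theorem~\ref{thm:id}.

\begin{proof}
(a) The set $\bigcup\cC$ is not covered. By Lemma~\ref{lem:attain}, it has a minimal finite subset $B$ that is not covered, and $|B|\ge2$.
Fix distinct $x_1,x_2\in B$ and $t\in(0,1)$. Let $P$ be uniform on $B$, let $R_a$ be uniform on $B\setminus\{x_a\}$, and put $D_a=(1-t)P+tR_a$.
Let $\cF_a=\{L:L\cap B=B\setminus\{x_a\}\}$. These two sets are nonempty and disjoint.
A language outside $\cF_a$ misses a string of $B\setminus\{x_a\}$, so its excess risk under $D_a$ is at least $t/|B|$.
Hence $\Pr_{D_a}[\cA\notin\cF_a]\le e^{-\Omega(r)}$.
Since $D_a^n\ge(1-t)^nP^n$, these two probabilities sum to at least $(1-t)^n$. Thus $r=O(n)$.

If (P1) fails, apply Lemma~\ref{lem:transfer} with $t=\eta/2$. It gives $\limsup_{n\in H}\Pr_{D_2}[\cA\notin\cF_1]\le1/2$, which contradicts $\Pr_{D_2}[\cA\in\cF_2]\to1$.

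(b) Let the covered set $A$ violate set-stability. It is infinite, since otherwise $T=A$ would work.
Let $D$ have support $A$, and let the error at $D$ be $O(e^{-cr})$.
Suppose that (P2) fails, and put $t=\min\{t_c,\eta/2\}$ in Lemma~\ref{lem:transfer}.
Choose a finite $T\subseteq A$ with $D(T)\ge1-t$. Then choose a finite $F$ such that $T\cup F$ is covered and $A\cup F$ is not; it is nonempty.
Form $Q$ from $D$ by moving the mass of $A\setminus T$ uniformly onto $F$. Then $\TV(D,Q)\le t$.

Let $\cF=\{L:F\subseteq L\}$.
The support $T\cup F$ of $Q$ is finite and covered, so $\Pr_Q[\cA\in\cF]\to1$.
By Lemma~\ref{lem:attain}, there is a finite $A'\subseteq A$ such that $A'\cup F$ is not covered.
Every language of $\cF$ misses a string of $A'$, while the optimal $D$-mass is $1$. So $\Pr_D[\cA\in\cF]=O(e^{-cr})$, with the same $c$.
Lemma~\ref{lem:transfer} gives $\limsup_{n\in H}\Pr_Q[\cA\in\cF]\le1/2$, a contradiction.

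(c) Let the covered set $A$ violate string-stability. Again it is infinite.
Start with $B_1=\varnothing$. Given a finite $B_j\subseteq A$, choose $y_j$ such that $B_j\cup\{y_j\}$ is covered and $A\cup\{y_j\}$ is not.
By Lemma~\ref{lem:attain}, there is a finite $B_{j+1}\subseteq A$, containing $B_j$ and the first $j$ strings of $A$, such that $B_{j+1}\cup\{y_j\}$ is not covered.
The strings $y_j$ are distinct and lie outside $A$.

Let $R$ be a distribution with support $A$, and let $m_j=\min_{x\in B_{j+1}}R(x)$. This sequence is positive and nonincreasing.
Let $\nu$ be the measure that equals $R$ on $A$ and gives mass $2^{-j-1}m_j$ to each $y_j$. Let $D$ be its normalization.

Suppose that $i$ is the smallest index with $y_i\in L$. Then $L$ misses a string of $B_{i+1}$, of $\nu$-mass at least $m_i$, and it gains at most $m_i/2$ from the strings $y_l$.
It follows that $\max_L\nu(L)=1$, and that $\nu(L)\le1-m_j/2$ whenever $y_j\in L$.
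So if the error at $D$ is $O(e^{-cr})$, then $\Pr_D[y_j\in\cA(S)]=O(e^{-cr})$ for each fixed $j$.

Let $Q_j$ be $D$ conditioned on $E_j=B_j\cup\{y_1,\dots,y_j\}$.
Since $B_{i+1}\subseteq B_j$ for $i<j$, the same comparison gives $\nu(L\cap E_j)\le\nu(B_j)$ whenever $y_j\notin L$.
A language that contains $B_j\cup\{y_j\}$ does better by at least $\nu(y_j)$. Hence $\Pr_{Q_j}[y_j\in\cA(S)]\to1$, and
\[
\Pr_D[y_j\in\cA(S)]\ge D(E_j)^n\,(1-o(1)).
\]
Therefore $\limsup_ncr(n)/n\le\log(1/D(E_j))$ for every $j$. Since $D(E_j)\to1$, we get $r=o(n)$.
\end{proof}

\subsection{Generation}

For each $i\in I$, fix a distribution $R_i$ with support $V_i$.
A fixed finite set $B\subseteq\supp D$ is contained in $S$ with probability tending to $1$, and then no output in $B$ is new. So, for every generator whose error at $D$ tends to $0$,
\begin{equation}\label{eq:escape}
\Pr_D[\cA\notin B]\to1\qquad\text{for every finite }B\subseteq\supp D.
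\end{equation}

\begin{proposition}\label{prop:gen-basic}
Suppose that $Z_{i_1},\dots,Z_{i_k}$ have a common string $s_0$ and that $\bigcap_aV_{i_a}$ is finite.
If a private generator $\cA$ achieves $r$, then $r=O(n)$ and (P1) holds.
\end{proposition}

\begin{proof}
Let $P$ be uniform on $B=\{s_0\}\cup\bigcap_aV_{i_a}$, and put $D_a=(1-t)P+tR_{i_a}$ for a fixed $t\in(0,1)$.
These distributions are admissible, and their supports $K_a=B\cup V_{i_a}$ have intersection $B$.
If the set of entries of $S$ is exactly $B$, then each output fails for at least one $a$.
Since $D_a^n\ge(1-t)^nP^n$, the $k$ errors sum to at least $(1-t)^n(1-o(1))$. Thus $r=O(n)$.

If (P1) fails, take $t=\eta/(2k)$. Apply Lemma~\ref{lem:transfer} with $D=D_a$, $Q=D_1$, and $\cF=\cU\setminus K_a$, and sum over $a$.
This gives $\limsup_{n\in H}\Pr_{D_1}[\cA\notin B]\le1/2$, which contradicts~\eqref{eq:escape}.
\end{proof}

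\begin{theorem}[A fast private generator yields anchors]\label{thm:extract}
If a private generator $\cA$ achieves an exponent $r$ for which (P2) fails, then $\cZ$ is anchored.
\end{theorem}

\begin{proof}
Take $\eta$, $H$, and $t_c$ from Lemma~\ref{lem:transfer}.
We first build finite sets that depend on a whole sequence of envelopes, and then remove this dependence.

\emph{Replacing tails.}
By induction on the length, we define \emph{legal} finite sequences $h$ of indices. Each carries a finitely supported measure $\mu_h$ of total mass $|\mu_h|<1$.
The empty sequence is legal, and its measure is $0$.
Let $h'$ be legal of length $k-1$. We declare $h=(h',i)$ legal if $\supp\mu_{h'}\subseteq Z_i$, and then put
\[
D_h=\mu_{h'}+(1-|\mu_{h'}|)R_i,\qquad K_h=\supp D_h=\supp\mu_{h'}\cup V_i .
\]
Since $V_i\subseteq K_h\subseteq Z_i$, the distribution $D_h$ is admissible. So $\Pr_{D_h}[\cA\notin K_h]=O(e^{-c(h)r(n)})$ for some $c(h)>0$.
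Let $s_h=\min\{t_{c(h)},\eta2^{-k-1}\}$. Choose a finite $E_h\subseteq V_i$ with $R_i(E_h)\ge1-s_h$, and put
\[
\mu_h=\mu_{h'}+(1-|\mu_{h'}|)\,R_i(\,\cdot\cap E_h).
\]
Then $\mu_{h'}\le\mu_h\le D_h$ and $\supp\mu_h=\supp\mu_{h'}\cup E_h$. Also $1-s_h\le|\mu_h|<1$, where the strict inequality holds because $V_i$ is infinite.

\emph{The cores of a legal sequence have an infinite intersection.}
Let $h=(i_1,\dots,i_k)$ be legal, with prefixes $h_1,\dots,h_k=h$.
Both $D_h$ and $D_{h_a}$ dominate $\mu_{h_a}$, so $\TV(D_{h_a},D_h)\le s_{h_a}$.
Apply Lemma~\ref{lem:transfer} with $D=D_{h_a}$, $Q=D_h$, and $\cF=\cU\setminus K_{h_a}$. With $B=\bigcap_aK_{h_a}$, a union bound gives
\[
\limsup_{n\in H}\Pr_{D_h}[\cA\notin B]\le\sum_{a=1}^k2^{-a-1}<\frac12 .
\]
Since $B\subseteq\supp D_h$, it is infinite by~\eqref{eq:escape}.
Each $K_{h_a}\setminus V_{i_a}$ is finite, so $\bigcap_aV_{i_a}$ is infinite too.

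\emph{The anchors.}
With the separators of Lemma~\ref{lem:sep}, define
\[
T_i=T_i^0\cup\bigcup\{E_h:h\text{ is legal, strictly increasing, and ends in }i\}.
\]
Only finitely many strictly increasing sequences end in $i$. So $T_i$ is a nonempty finite subset of $V_i$.

\emph{Reduction to increasing chains.}
Let $(i_1,\dots,i_k)$ be a chain for these sets. Call a position a \emph{record} if its index exceeds all earlier indices.
If $b$ is not a record, some record $a<b$ has $i_a\ge i_b$.
The chain condition gives $T_{i_a}^0\subseteq Z_{i_b}$, so $V_{i_a}\subseteq V_{i_b}$ by Lemma~\ref{lem:sep}.
Deleting all non-records therefore leaves a chain with the same intersection of cores. So we may assume $i_1<\dots<i_k$.

\emph{Increasing chains are legal.}
The prefix $h_1=(i_1)$ is legal. If $h_a$ is legal and $a<k$, then
\[
\supp\mu_{h_a}=E_{h_1}\cup\dots\cup E_{h_a}\subseteq T_{i_1}\cup\dots\cup T_{i_a}\subseteq Z_{i_{a+1}},
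\]
so $h_{a+1}$ is legal. Hence the whole chain is legal, and its cores have an infinite intersection.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:gen}]
If $\cZ$ is overlapping and not centered, Proposition~\ref{prop:gen-basic} applies. This proves (b).
For (c), let $\cZ$ not be anchored, and let $r$ be achievable. Theorem~\ref{thm:extract} gives (P2).
The sets $T_i^0$ are not anchors, so they have a chain $(i_1,\dots,i_k)$ whose cores have a finite intersection.
All its envelopes contain the nonempty set $T_{i_1}^0$, and Proposition~\ref{prop:gen-basic} gives $r=O(n)$.
\end{proof}

\section{Discussion}

Both classifications reflect the same division.
On set-stable collections and anchored families, there is a score on which wrong answers lose by a linear margin, and (P1) is enough.
Outside these classes, our algorithms use a sublinear scale $g_n$, chosen before they see the data, to tell rare strings from absent ones.
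The lower bounds show that the resulting condition (P2) binds every algorithm.

\paragraph{Limits.}
We determine exponents up to constants that depend on the distribution, and we make no claim about computation.
Our lower bounds show that no single algorithm achieves a rate at all admissible distributions. Theorem~4.7 of \citet{lhjg26a} covers fewer collections, but it names in advance distributions at which every consistent generator is slow.
The generation classification is complete under the witness assumption. For families that are not overlapping, which can occur in the realizable model, Theorem~\ref{thm:gen}(b) gives sufficiency only.
For identification on collections that are not attaining, Theorem~\ref{thm:id}(a) is sharp in the worst case, and a classification of the individual collections remains open.

\appendix

\section{Auxiliary results}\label{app:tools}

\paragraph{Concentration.}
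Let $X$ be binomial with parameters $n$ and $p$. Hoeffding's inequality gives $\Pr[|X-np|>s]\le2e^{-2s^2/n}$.
The Chernoff bounds give $\Pr[X\le np/2]\le e^{-np/8}$ and $\Pr[X\ge2np]\le e^{-np/3}$.

\paragraph{Privacy.}
Randomized post-processing that does not look at the data preserves $(\eps,\delta)$-DP.
Applying the definition $k$ times gives group privacy: if $S,S'$ differ in $k$ entries, then
\[
\Pr[\cA(S')\in\cF]\le e^{k\eps}\Pr[\cA(S)\in\cF]+\delta\,\frac{e^{k\eps}-1}{e^\eps-1}.
\]

\paragraph{Trees.}
A tree on $\N$ is a set of finite sequences of positive integers that is closed under prefixes.
By K\"onig's lemma, a finitely branching tree with no infinite branch is finite.
The set of trees with an infinite branch is complete analytic, and hence not Borel~\citep[Theorem~27.1]{kechris95}.

\section{Proofs for Section~\ref{sec:setup}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
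Let $\alpha=e^{\eps/2}$. For neighbors $S,S'$, let $\Sigma,\Sigma'$ be the total weights and $P,P'$ the output laws.
Some candidate has deficit $0$, so $\Sigma,\Sigma'\ge1-\kappa>0$.
Since deficits change by at most $2$,
\[
\omega_{S'}(j)\le\bigl(\alpha e^{-\eps d(S,j)/4}-\kappa\bigr)_+\le\alpha\,\omega_S(j)+(\alpha-1)\kappa,
\]
and the same holds with $S,S'$ exchanged. Put
\[
\theta=\frac{M(\alpha-1)\kappa}{1-\kappa}=\frac{\delta}{\alpha+1}.
\]
Summing over candidates gives $\Sigma/\Sigma'\le\alpha+\theta$ and
\[
P'(\cF)\le\alpha P(\cF)\frac{\Sigma}{\Sigma'}+\theta\le e^\eps P(\cF)+(\alpha+1)\theta=e^\eps P(\cF)+\delta .
\]
This proves privacy.

A candidate of deficit at least $\Gamma\ge0$ has probability at most $(e^{-\eps\Gamma/4}-\kappa)_+/(1-\kappa)\le e^{-\eps\Gamma/4}$. A union bound gives the second claim.
The last claim is vacuous for $\delta=0$. For $\delta>0$, put $x=(e^\eps-1)/\delta$, so that $1/\kappa=1+Mx$ and $\log(1+x)=\eps\tau$.
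The weight of such a candidate is $0$ once $\Gamma\ge\frac4\eps\log(1+Mx)$.
Finally, $\log(1+Mx)$ is at most $M\log(1+x)$, and also at most $\log(1+x)+M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
(a) Let $\sigma_n=\min\{1/\eps_n,\tau_n\}$.
For each $\eta>0$, we have $\sigma_n<\eta n$ outside $H_\eta$. On $H_\eta$, condition (P1) gives $\sigma_n/n=O(1/r(n))$. So $\sigma_n=o(n)$.
Put $M_n=\lceil\min\{r(n),\sqrt{n/\sigma_n}\}\rceil$. Then $M_n\to\infty$ and $M_n\sigma_n=o(n)$.

Given $m$, take $\eta=m/8$. For large $n\notin H_\eta$,
\[
4\min\{M_n\tau_n,\ \tau_n+M_n/\eps_n\}\le4\tau_n+4M_n\sigma_n\le mn,
\]
so the probability is $0$ by Lemma~\ref{lem:select}.
For $n\in H_\eta$, it is at most $M_ne^{-\eps_nmn/4}$. By (P1) and $M_n\le r(n)+1$, this is $e^{-\Omega(r(n))}$.

(b) Let $\sigma_n=\min\{r(n)/\eps_n,\tau_n\}$. The same split, now with (P2), gives $\sigma_n=o(n)$.
Define $M_n$ by the same formula, and put $g_n=4M_n\sigma_n=o(n)$.
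If $\sigma_n=\tau_n$, the probability is $0$ by Lemma~\ref{lem:select}.
Otherwise it is at most $M_ne^{-M_nr(n)}\le(r(n)+1)e^{-r(n)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:analytic}}\label{app:analytic}

Index the cofinite envelopes by their complements. A choice of the sets $T_i$ is then coded by a map from finite sets to finite sets, which is a point of a Polish space.
The statement that such a map gives anchors has only countable quantifiers, so it is Borel in the map and the collection.
Hence the set in the theorem is analytic.
For completeness, we map trees continuously to collections so that $\Zcof$ is anchored exactly when the tree has an infinite branch.
Below, $V(Z)$ and $T(Z)$ denote the core and the finite set of an envelope $Z$.

\emph{The collection.}
Split $\cU$ into single strings $v_j$, infinite sets $X_j=\{x_{j,l}:l\in\N\}$, and infinite sets $Y_j$, for $j\ge0$.
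For $k\ge0$ and $\sigma=(\sigma_0,\dots,\sigma_{k-1})\in\N^k$, put
\[
F_k=\{v_j:j<k\},\qquad A_k=F_k\cup X_k,\qquad P_\sigma=\{x_{j,l}:j<k,\ l\le\sigma_j\}.
\]
For a tree $\cT$, the collection has three types of languages for each $k\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $A_k$;
\item $A_k\cup F_{j+1}\cup\{y\}$, for $j\ge0$ and $y\in Y_j$;
\item $A_k\cup P_\sigma\cup\{y\}$, for $\sigma\in\cT$ of length $k$, $j>k$, and $y\in Y_j$.
\end{enumerate}
List all parameter choices in a fixed order, and write $A_0$ in place of (iii) when $\sigma\notin\cT$. This list depends continuously on $\cT$.

\emph{A branch gives anchors.}
Let $(\beta_0,\beta_1,\dots)$ be a branch.
Each envelope $Z$ contains some $A_k$. Fix one such $k=k(Z)$, and put $T(Z)=F_k\cup\{x_{k,l}:l\le\beta_k\}$, a nonempty finite subset of $V(Z)$.
Let $Z^1,\dots,Z^p$ be a chain, and let $k_a=k(Z^a)$.
Then $Z^b$ contains $T(Z^a)$ for all $a\le b$. So $V(Z^b)$ contains $Y_j\cap Z^b$, a cofinite subset of $Y_j$, in each of two cases:
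\begin{enumerate}[label=(\arabic*)]
\item if $j<k_a$ for some $a\le b$, by the languages of type (ii);
\item if $j>k_b$ and $\{0,\dots,k_b-1\}\subseteq\{k_1,\dots,k_b\}$, by the languages of type (iii) with $\sigma=(\beta_0,\dots,\beta_{k_b-1})$.
\end{enumerate}
Let $m\in\{0,\dots,p\}$ be maximal such that $\{k_1,\dots,k_b\}$ is an initial segment of $\{0,1,\dots\}$ for every $b\le m$.
Write $\{k_1,\dots,k_m\}=\{0,\dots,j-1\}$, with $j=0$ if $m=0$.
Case (2) holds for this $j$ and all $b\le m$.
If $m<p$, then $k_{m+1}>j$ by maximality, so case (1) holds for all $b>m$.
All cores of the chain thus contain a cofinite subset of $Y_j$, and their intersection is infinite.

\emph{Without a branch there are no anchors.}
Let $\cT$ have no infinite branch, and let any finite sets $T(Z)\subseteq V(Z)$ be given.
For $k=0,1,\dots$, define
\[
Z^k=\cU\setminus\bigl(\{v_k\}\cup\{x_{j,l_j}:j<k\}\bigr),
\]
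and then choose $l_k$ with $x_{k,l_k}\notin T(Z^k)$.
The set $Z^k$ contains $A_k$, so it is an envelope. It contains no other $A_i$.
A language of type (ii) inside $Z^k$ has $j<k$, and one of type (iii) has $\sigma_j<l_j$ for all $j<k$. Hence
\begin{equation}\label{eq:core}
V(Z^k)\subseteq A_k\cup\{x_{j,l}:j<k,\ l<l_j\}\cup\bigcup_{j\ne k}Y_j .
\end{equation}
Let $a<b$. By~\eqref{eq:core}, the set $T(Z^a)$ avoids $v_b$ and every $x_{j,l_j}$ with $j\ne a$. It avoids $x_{a,l_a}$ by the choice of $l_a$.
So $Z^0,\dots,Z^k$ is a chain for every $k$.

The subtree $\{\sigma\in\cT:\sigma_j<l_j\text{ for all }j<|\sigma|\}$ is finite by K\"onig's lemma. Choose $k\ge1$ such that it has no sequence of length $k$.
Then $Z^k$ contains no language of type (iii), so $V(Z^k)$ misses $Y_j$ for every $j\ge k$.
For $j<k$, the core $V(Z^j)$ misses $Y_j$ by~\eqref{eq:core}.
Finally, $V(Z^0)\subseteq X_0\cup\bigcup_jY_j$, and $V(Z^k)\cap X_0$ is finite.
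So $V(Z^0)\cap\dots\cap V(Z^k)$ is finite, and the given sets are not anchors. \qed

\end{document}
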